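# Stable Local Minima of Well-Conditioned Projective Bundle Adjustment Are Global

Claude

*Autonomous unpublished manuscript*

**Abstract** We study least-squares bundle adjustment with all cameras and points unknown. We consider solutions that are *regular*: their normalized depths are bounded above and below, and their views are joined by short, evenly spread chains of well-conditioned triplets. For projective cameras, we prove that a regular stationary point with residuals at most $1/K$ is the unique global minimum if its Hessian stays positive semi-definite when the residuals are multiplied by $K$. The constant $K$ depends only on the regularity bounds, and not on the number of cameras, points or loops. The test is complete up to this constant, since it accepts every such solution that would still be optimal with $K$ times larger residuals.

For calibrated cameras, the same test proves optimality among reconstructions with no residual above a fixed threshold. One more eigenvalue test gives global optimality, and we show that the Hessian test alone does not. In both cases, a regular solution that passes the Hessian test can be found to accuracy $\epsilon$, without initialization, in randomized time polynomial in the input size and $1/\epsilon$. The constants are not evaluated numerically.

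## 1 Introduction

Bundle adjustment [19] is the last step of most reconstruction systems. It returns a local minimum of the squared reprojection error, and experience suggests that this is often the global one. No general guarantee can be expected, since structure from motion with missing data is NP-hard [16]. One may still ask for a way to recognize the optimum once it has been found.

Hartley, Kahl, Olsson and Seo [11], building on [12,17], gave such a test. They confine the optimum to a convex region and bound the Hessian over all of it. The test is very successful on small problems, but it has two limitations, both identified in [11]. The region allows a single measurement to carry the entire cost, so it grows with the problem. Also, the residuals must be quasi-convex, which excludes unknown rotations. This paper removes both limitations for well-conditioned reconstructions.

**What can be certified at present?** Semidefinite relaxations of the reprojection error are exact at low noise for triangulation [1] and for the pose of one camera [4]. The general theory in [5] gives exactness in a neighbourhood of a fixed noise-free instance. Large networks can be certified in rotation averaging [6] and pose-graph optimization [18]. Han and Yang [10] certify large reconstructions, after replacing the reprojection error by a 3D error based on predicted depths. See [20] for a recent survey. We know of no certificate for the reprojection error of a full reconstruction, with unknown rotations, whose tolerance is uniform in the size of the problem.

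The closest idea to ours comes from synchronization over orthogonal groups, where second-order conditions in an enlarged search space are shown to imply global optimality; see McRae and Boumal [15]. We use the Hessian of the original problem. Moreover, our groups are not compact: a competing reconstruction may change scale without limit, or tear a loop apart at bounded cost.

Our results concern reconstructions that are $\delta$-regular, as defined in Section 2.1. Only the solution being tested has to be regular, and all constants depend on $\delta$ alone.

- For projective cameras, a stationary point with residuals at most $1/K$ is the global minimum if the Hessian at that one point tolerates a $K$-fold magnification of the residuals (Theorem 2). Thus, for small residuals, local and global optimality agree up to a constant factor.
- For calibrated cameras, with or without known rotations, the same holds among reconstructions without large residuals. It holds globally under one extra test, which cannot be omitted (Theorems 2 and 4).
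- A solution that passes the Hessian test can be approximated in randomized polynomial time, with no initial estimate (Theorem 3).

The proof has two main steps. In [11] one searches for a single change of coordinates that makes the cost convex. We instead *average over all changes of coordinates*, and let each one handle the part of the competitor that appears bounded in it. This reduces global optimality to a few bilinear inequalities on the visibility graph. We then show that the Hessian already contains these inequalities, because every infinitesimal projective transformation is a sum of commutators.

## 2 Bundle Adjustment – A One-Point Test

### 2.1 Problem Description

The visibility graph is a connected bipartite graph. Its vertices $v$ are cameras $i$ and points $j$. Its edge set $E$ consists of $N$ observations $e=(i,j)$, each with a measurement $\mathbf m_e\in\mathbb R^2$.

An *assignment* $\mathcal Y$ gives each camera a $3\times4$ matrix $P_i'$ of rank 3 and each point a non-zero 4-vector $\mathbf X_j'$. These matter only up to positive factors, and $\simeq$ denotes equality up to such a factor. The assignment is a *reconstruction* if the depth $(P_i'\mathbf X_j')_3$ is positive for every observation. With $\pi(x,y,z)=(x/z,y/z)$, its cost is

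$$\Phi(\mathcal Y)=\sum_e\|\mathbf x_e(\mathcal Y)-\mathbf m_e\|^2,\qquad \mathbf x_e(\mathcal Y)=\pi(P_i'\mathbf X_j'). \tag{1}$$

We treat three models, each with a group $G$ of coordinate changes.

- *Projective.* There are no further constraints, and $G$ consists of the $4\times4$ matrices of determinant $\pm1$.
- *Calibrated.* Cameras have the form $R[I\mid-\mathbf C]$ with $R$ a rotation, and points have last coordinate 1. The group consists of the similarities $\begin{bmatrix}sR&\mathbf t\\0&1\end{bmatrix}$ with $s>0$.
- *Known rotation.* In addition the camera rotations are prescribed, and $G$ consists of the similarities with $R=I$.

The last two models are called *Euclidean*. The group acts by $g\cdot P=Pg^{-1}$ and $g\cdot\mathbf X=g\mathbf X$. It preserves the cost and is transitive on the possible values of each vertex. Uniqueness is always meant up to $G$.

**The test.** Let $\mathcal X=(P_i,\mathbf X_j)$ be the reconstruction to be tested. Write $\mathbf x_e=\mathbf x_e(\mathcal X)$ and $\mathbf r_e=\mathbf x_e-\mathbf m_e$. We assume throughout that $r_{\max}=\max_e\|\mathbf r_e\|\le1/2$. In any local parametrization, let $J$ be the Jacobian of the image points at $\mathcal X$, and put

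$$H_K=J^\top J+K\sum_e\mathbf r_e\cdot\nabla^2\mathbf x_e . \tag{2}$$

This is half the Hessian of the cost $\Phi_K$ obtained by moving each measurement to $\mathbf x_e-K\mathbf r_e$. If $\mathcal X$ is stationary for $\Phi$, it is stationary for $\Phi_K$.

**Definition 1** The reconstruction $\mathcal X$ is *$K$-stable* if it is stationary, $r_{\max}\le1/K$ and $H_K\succeq0$.

**Regular reconstructions.** Fix $\delta>0$ and write $\tilde{\mathbf x}=(\mathbf x,1)$. The following notions depend on $\mathcal X$ and not on the measurements.

A pair of cameras $ab$ *triangulates* a point $j$ if both see it, and the $6\times4$ matrix obtained by stacking $[\tilde{\mathbf x}_{aj}]_\times P_a$ and $[\tilde{\mathbf x}_{bj}]_\times P_b$ has third singular value at least $\delta$.

A *triplet* consists of two pairs $ab$ and $bc$, possibly equal, and eight points. Each pair must triangulate the eight points. Each pair's $8\times9$ eight-point matrix, with rows such as $\tilde{\mathbf x}_{bj}\otimes\tilde{\mathbf x}_{aj}$, must have eighth singular value at least $\delta$. We say that the triplet *links* its two pairs. Chains of triplets are a standard way to assemble a reconstruction [8].

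A *cover* gives each vertex a *home pair*. The home pair of a camera contains it, and that of a point triangulates it. The cover also gives each observation $e=(i,j)$ a chain of between 1 and $1/\delta$ triplets, linking the home pair of $i$ through successive pairs to that of $j$. Let $B_e$ consist of $e$, the observations in these triplets, and the two observations of $j$ by its home pair.

**Definition 2** The reconstruction $\mathcal X$ is *$\delta$-regular* if the following hold.

- **(R1)** The singular values of each $P_i$ and the norm of each $\mathbf X_j$ lie in $[\delta,1/\delta]$, and every observed depth is at least $\delta$.
- **(R2)** There is a probability distribution on covers under which each observation belongs, on average, to at most $1/\delta$ of the sets $B_e$.

In the Euclidean models (R1) refers to the standard representatives above, so it bounds the extent of the scene relative to its smallest depth. A single cover may be used in (R2). The averaging allows an image with many points to use different sets of eight. Neither condition bounds the size of the graph or the length of its loops.

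From now on $\mathcal X$ is $\delta$-regular. The letters $c$ and $C$ denote small and large positive constants, which may change from line to line. They depend only on $\delta$, as do the constants in $O(\cdot)$.

### 2.2 Local Coordinate Frames

Let $\mathcal Y$ be any assignment. Call an observation *valid* if its depth in $\mathcal Y$ is positive and its residual is at most 1. Define

$$\Delta_e=\mathbf x_e(\mathcal Y)-\mathbf x_e\ \text{ if $e$ is valid},\qquad \Delta_e=(1,0)-\mathbf r_e\ \text{ otherwise}.$$

Then $\|\Delta_e\|\le3/2$ always, and $\|\Delta_e\|\ge1/2$ for invalid $e$. Put $\|\Delta\|^2=\sum_e\|\Delta_e\|^2$. The truncated cost, which charges 1 for each invalid observation, is

$$\bar\Phi(\mathcal Y)=\sum_e\|\mathbf r_e+\Delta_e\|^2=\Phi(\mathcal X)+\|\Delta\|^2+2\sum_e\mathbf r_e\cdot\Delta_e . \tag{3}$$

For a reconstruction we have $\Phi\ge\bar\Phi$, so our task is to bound the last sum.

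Fix a left-invariant Riemannian metric on $G$ and let $\nu(h)=\min\{1,\operatorname{dist}(I,h)\}$. Then $\nu(h^{-1})=\nu(h)$ and $\nu(hh')\le\nu(h)+\nu(h')$. Near the identity, $\nu(h)$ is comparable to $\|h-I\|$.

**Lemma 1** *Fix a cover. To every assignment $\mathcal Y$ one can attach frames $g_v\in G$ with $\mathcal Y_v\simeq g_v\cdot\mathcal X_v$, such that the transitions $h_e=g_i^{-1}g_j$ satisfy*

$$\nu(h_e)^2\le C\sum_{e'\in B_e}\|\Delta_{e'}\|^2 . \tag{4}$$

*The frame $g_v$ depends only on the values of $\mathcal Y$ at $v$ and at its home pair. In the Euclidean models, its scale is the ratio of the home pair's baseline in $\mathcal Y$ to that in $\mathcal X$, or 1 if the former is zero.*

The proof is a perturbation analysis of the eight-point algorithm, given in Appendix A. By (R2),

$$\text{the average over covers of }\ \sum_e\nu(h_e)^2\ \text{ is at most }\ C\|\Delta\|^2 . \tag{5}$$

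Note also that $P_i'\mathbf X_j'\simeq P_ih_e\mathbf X_j$. The lemma controls only the transitions. The frames themselves may drift arbitrarily far apart.

## 3 Averaging over Coordinate Changes

**Stresses.** Suppose that $\mathcal X$ is stationary. For $Z$ in the Lie algebra $\mathfrak g$ of $G$, define

$$J_eZ=\frac{d}{dt}\Big|_{t=0}\pi\big(P_i\exp(tZ)\mathbf X_j\big),\qquad \rho_e^Z=\mathbf r_e\cdot J_eZ .$$

By (R1), $|\rho_e^Z|\le C\|Z\|\,r_{\max}$. Moving one vertex by $\exp(tZ)$ does not change the cost to first order. Hence the *stress* $\rho^Z$ is *balanced*: its sum over the edges at any vertex is zero.

For a real function $\varphi$ on the vertices, let $D(\varphi)=\sum_e(\varphi_i-\varphi_j)^2$. For balanced $\rho$, let $\kappa(\rho)$ be the least $\kappa$ such that

$$\Big|\sum_{e=(i,j)}\rho_e\varphi_i\psi_j\Big|\le\frac\kappa2\big(D(\varphi)+D(\psi)\big)\quad\text{for all }\varphi,\psi. \tag{6}$$

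This is an eigenvalue condition. Let $L$ be the graph Laplacian, and let $M$ be the matrix of the same size with $M_{ij}=\rho_e$ for $e=(i,j)$ and zeros elsewhere. Then (6) says that $\begin{bmatrix}\kappa L&M\\M^\top&\kappa L\end{bmatrix}\succeq0$.

**Cutting off the frames.** The transition $g_i^{-1}g_j$ is bilinear in the entries of $g_i^{-1}$ and $g_j$. These entries are unbounded, so applying (6) to them gives nothing useful. We cut them off and integrate over the position of the cut-off. Writing a function on a group as such a correlation is a standard device of harmonic analysis [7].

**Lemma 2** *There is a bounded matrix-valued function $\Theta$ on $G$, with $\Theta(h)=h+O(\nu(h)^2)$ near $I$, such that for every balanced $\rho$ and all frames $g_v$,*

$$\Big\|\sum_e\rho_e\,\Theta(g_i^{-1}g_j)\Big\|\le C\kappa(\rho)\sum_e\nu(g_i^{-1}g_j)^2 .$$

*Proof* Let $dy$ be a right-invariant Haar measure on $G$. Every smooth, compactly supported function $w$ satisfies

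$$\int|w(yg)-w(yg')|^2\,dy\le C_w\,\nu(g^{-1}g')^2 . \tag{7}$$

To see this, reduce to $g=I$ by invariance. Along a path from $I$ to $g'$, the derivative of the translate of $w$ has $L^2$ norm at most a constant times the speed. The integral is also at most $4\int w^2$.

Choose a smooth, compactly supported $\chi$ with $\int\chi^2=1$. Put $A_-(y)=\chi(y)y^{-1}$ and $A_+(y)=\chi(y)y$, and define

$$\Theta(h)=\int A_-(y)A_+(yh)\,dy=\theta(h)\,h,\qquad\theta(h)=\int\chi(y)\chi(yh)\,dy .$$

Since $\theta$ has compact support, $\Theta$ is bounded. By (7),

$$\theta(h)=1-\tfrac12\int(\chi(y)-\chi(yh))^2dy=1-O(\nu(h)^2).$$

By invariance,

$$\sum_e\rho_e\,\Theta(g_i^{-1}g_j)=\int\sum_e\rho_e\,A_-(yg_i)A_+(yg_j)\,dy .$$

For fixed $y$, each entry of the integrand is a sum of four expressions as in (6), with $\varphi_v$ an entry of $A_-(yg_v)$ and $\psi_v$ an entry of $A_+(yg_v)$. Apply (6), integrate over $y$, and use (7) on each edge. □

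**A bound on the cost.** Fix a basis $Z_\alpha$ of $\mathfrak g$. In the projective model take the matrix units $E_{ab}$ with $a\ne b$, and the differences $E_{aa}-E_{a+1,a+1}$. In the Euclidean models take the dilation $Z_0=\operatorname{diag}(1,1,1,0)$, the three coordinate translations and, if rotations are unknown, the three coordinate rotations. Write $\rho^\alpha$ for the stress of $Z_\alpha$.

Choose linear functionals $z_\alpha$ on $4\times4$ matrices that are dual to this basis, and put $u_\alpha(h)=z_\alpha(\Theta(h)-I)$. We claim that for every assignment and every edge,

$$\Big|\mathbf r_e\cdot\Delta_e-\sum_\alpha\rho_e^\alpha u_\alpha(h_e)\Big|\le C\,r_{\max}\,\nu(h_e)^2 . \tag{8}$$

Let $c_0$ be a small constant. If $\nu(h_e)\le c_0$, then $e$ is valid by (R1), and Taylor's theorem gives

$$\Delta_e=J_e\log h_e+O(\nu(h_e)^2),\qquad\log h_e=\sum_\alpha u_\alpha(h_e)Z_\alpha+O(\nu(h_e)^2).$$

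If $\nu(h_e)>c_0$, it is enough that $\Delta_e$ and $u_\alpha$ are bounded. This proves (8).

Since $\sum_e\rho_e^\alpha=0$, Lemma 2 gives

$$\Big|\sum_e\rho_e^\alpha u_\alpha(h_e)\Big|\le C\kappa(\rho^\alpha)\sum_e\nu(h_e)^2 . \tag{9}$$

Suppose that $r_{\max}$ and all the $\kappa(\rho^\alpha)$ are at most $\mu$. Sum (8) over the edges, apply (9), and average over covers using (5). The result is $|\sum_e\mathbf r_e\cdot\Delta_e|\le C\mu\|\Delta\|^2$. For small enough $\mu$, (3) then gives

$$\bar\Phi(\mathcal Y)\ge\Phi(\mathcal X)+\tfrac12\|\Delta\|^2 . \tag{10}$$

If a reconstruction $\mathcal Y$ costs no more than $\mathcal X$, then $\Delta=0$, and every $h_e=I$ by (4). The graph is connected, so all frames are equal and $\mathcal Y\simeq g\cdot\mathcal X$.

**The scale term.** In the Euclidean models there is a second way to treat $\alpha=0$. Let $\sigma(g)$ be the logarithm of the scale of $g$. Since $\sigma(h_e)=\sigma(g_j)-\sigma(g_i)$ and $\rho^0$ is balanced, $\sum_e\rho_e^0\sigma(h_e)=0$. Also $u_0(h)=\sigma(h)+O(\nu(h)^2)$ when $\nu(h)\le c_0$.

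Call an observation an *outlier* of $\mathcal Y$ if its depth is not positive or its residual exceeds $\tau$. Let $\operatorname{out}(B)$ count the outliers in a set $B$. The sets $B_e$ have bounded size. By (4) we may therefore fix $\tau=\tau(\delta)\le1$ so that $r_{\max}\le\tau$ and $\operatorname{out}(B_e)=0$ imply $\nu(h_e)\le c_0$. When $r_{\max}\le\tau$, it follows for every edge that

$$|u_0(h_e)-\sigma(h_e)|\le C\nu(h_e)^2+2S\operatorname{out}(B_e), \tag{11}$$

where $S$ bounds $|\sigma(g_v)|$ over all vertices and covers. Use (11) in place of (9) for $\alpha=0$. With no assumption on $\kappa(\rho^0)$, we obtain

$$\bar\Phi(\mathcal Y)\ge\Phi(\mathcal X)+\tfrac12\|\Delta\|^2-CS\operatorname{out}(E). \tag{12}$$

We have proved the following spectral test.

**Theorem 1** *For every $\delta$ there are $\mu$ and $\tau$, with $0<2\mu\le\tau\le1$, such that the following holds. Let $\mathcal X$ be $\delta$-regular and stationary, with $r_{\max}\le\mu$.*

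*(a) If $\kappa(\rho^\alpha)\le\mu$ for all $\alpha$, then (10) holds for every assignment, and $\mathcal X$ is the unique global minimum of (1).*

*(b) In the Euclidean models, if $\kappa(\rho^\alpha)\le\mu$ for all $\alpha\neq0$, then (12) holds for every assignment, and $\mathcal X$ is the unique minimum among reconstructions with all residuals at most $\tau$.* □

## 4 From the Hessian to the Global Minimum

We now show that the Hessian controls the stress of any commutator.

**Lemma 3** *Let $\mathcal X$ be stationary with $H_K\succeq0$, and let $U,W\in\mathfrak g$ have norm at most 2. Then*

$$\kappa(\rho^{[U,W]})\le C(1/K+r_{\max}).$$

*Proof* Given $\varphi$ and $\psi$, put $\xi_v=\varphi_vU+\psi_vW$ and move each vertex by $\exp(t\xi_v)$. The transitions $h_e=\exp(-t\xi_i)\exp(t\xi_j)$ satisfy

$$\log h_e=t(\xi_j-\xi_i)-\frac{t^2}2[\xi_i,\xi_j]+o(t^2),\qquad[\xi_i,\xi_j]=(\varphi_i\psi_j-\psi_i\varphi_j)[U,W].$$

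The image point moves by $J_e\log h_e+O(\|\log h_e\|^2)$. Write $\rho=\rho^{[U,W]}$. The coefficient of $t^2$ in $\Phi_K$ along this curve is

$$\sum_e\|J_e(\xi_j-\xi_i)\|^2-K\sum_e\rho_e(\varphi_i\psi_j-\psi_i\varphi_j)+O\Big(Kr_{\max}\sum_e\|\xi_j-\xi_i\|^2\Big).$$

It is non-negative, because $\mathcal X$ is stationary for $\Phi_K$ and $H_K\succeq0$. Therefore

$$\sum_e\rho_e(\varphi_i\psi_j-\psi_i\varphi_j)\le C(1/K+r_{\max})\big(D(\varphi)+D(\psi)\big).$$

For the symmetric part, balance gives $\sum_e\rho_e(\varphi_i\psi_i+\varphi_j\psi_j)=0$. Hence

$$\sum_e\rho_e(\varphi_i\psi_j+\psi_i\varphi_j)=-\sum_e\rho_e(\varphi_i-\varphi_j)(\psi_i-\psi_j)\le Cr_{\max}\big(D(\varphi)+D(\psi)\big).$$

Adding the two inequalities gives one side of (6). Replacing $\varphi$ by $-\varphi$ gives the other. □

In the projective model every basis element is a commutator:

$$E_{ab}=\big[\tfrac12(E_{aa}-E_{bb}),E_{ab}\big],\qquad E_{aa}-E_{bb}=[E_{ab},E_{ba}].$$

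In the Euclidean models a translation is $E_{a4}=[Z_0,E_{a4}]$, and each coordinate rotation is a commutator of the other two. Only the dilation is missing. So $K$-stability gives $\kappa(\rho^\alpha)\le C/K$ for every basis element except the Euclidean dilation. Taking $K$ large in Theorem 1 yields our main result.

**Theorem 2** *For every $\delta$ there are $K$ and $\tau\ge2/K$ such that the following holds on every connected visibility graph. Let $\mathcal X$ be $\delta$-regular and $K$-stable.*

*(a) In the projective model, $\mathcal X$ is the unique global minimum of the reprojection error (1).*

*(b) In the Euclidean models, $\mathcal X$ is the unique minimum among reconstructions with all residuals at most $\tau$. If also $\kappa(\rho^0)\le1/K$, it is the unique global minimum.* □

**Completeness.** Any local minimum of $\Phi_K$ has a positive semi-definite Hessian. For a regular projective reconstruction with $r_{\max}\le1/K$ we therefore have

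$$\text{global minimum of }\Phi_K\ \Rightarrow\ \text{local minimum of }\Phi_K\ \Rightarrow\ K\text{-stable}\ \Rightarrow\ \text{global minimum of }\Phi .$$

Within this class, no sound test can accept residuals more than $K$ times larger than ours does, along any given residual direction.

### 4.1 Algorithm

A stationary point and a cover are verified as follows.

1. **Conditioning.** Find a value of $\delta$ from the depths, the small singular value problems of Section 2.1, the chain lengths and the overlaps of the $B_e$.
2. **Hessian test.** With $K=K(\delta)$, check that $r_{\max}\le1/K$ and $H_K\succeq0$.
3. **Scale test.** In a Euclidean model, check (6) for $\rho^0$ with $\kappa=1/K$.

The total cost is never used, and no bounds on competing solutions are computed.

## 5 Finding the Optimum

Bilu and Linial [3] asked whether hard problems become easy when the optimum survives perturbation of the data. Here the answer is yes, because the proof above is a sum-of-squares proof of bounded degree. We use a relaxation of Lasserre type [14] and round it by conditioning, as in [2].

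Suppose that the instance has a $\delta$-regular, $K$-stable reconstruction $\mathcal X$, with $K$ as in Theorem 2. The algorithm knows $\delta$, but knows neither $\mathcal X$ nor a cover.

**Discretization.** For small $\zeta$, restrict each vertex to a bounded net of $\zeta^{-O(1)}$ values of the model, containing one within $\zeta$ of each value allowed by (R1). In the Euclidean models, put the camera centres on a grid of spacing $c\zeta$. Non-zero baselines are then at least $c\zeta$, so by Lemma 1 we may take $S=C\log(1/\zeta)$ in (11). Define

$$\Psi(\mathcal Y)=\bar\Phi(\mathcal Y)+\zeta^{-1}\operatorname{out}(E),$$

a sum of edge terms computable from the data. For small $\zeta$, (10) or (12) gives

$$\Psi(\mathcal Y)\ge\Phi(\mathcal X)+\tfrac12\|\Delta\|^2 \tag{13}$$

for every net assignment. The net assignment nearest to $\mathcal X$ has no outliers, and has $\Psi\le\Phi(\mathcal X)+CN\zeta$.

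**Relaxation.** Let $q=q(\delta)\ge9$ bound the number of vertices incident to any $B_e$. Call a function *$q$-local* if it is a sum of functions of at most $q$ vertices each. We minimize $\tilde{\mathbb E}\Psi$ over linear functionals $\tilde{\mathbb E}$ on the $2q$-local functions, subject to

$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}f^2\ge0\ \text{ for all $q$-local }f .$$

This is a semidefinite program of size $(N/\zeta)^{O(1)}$. Its feasible set is bounded and contains a ball of inverse polynomial radius about the uniform distribution. A feasible point within $N\zeta$ of the optimal value can thus be found in polynomial time [9].

The functional is non-negative on two kinds of function. The first is a non-negative function of at most $q$ vertices, which is the square of its square root. In particular, $\tilde{\mathbb E}$ defines consistent probability distributions on all sets of at most $q$ vertices. The second is a positive semi-definite quadratic form in $q$-local functions.

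Each frame depends on at most three vertices. So the slack in each of (4), (7), (8) and (11) is of the first kind. For each $y$ and each sign, the slack in (6), as used in Lemma 2, is of the second kind. Inequality (13) was obtained from these, and from $\operatorname{out}(\{e\})\ge0$, by identities, sums and integrals with non-negative weights. It therefore remains true under $\tilde{\mathbb E}$.

Consequently $\tilde{\mathbb E}\|\Delta\|^2\le CN\zeta$. By (4) and (R2), some cover has $\sum_e\tilde{\mathbb E}\nu(h_e)^2\le CN\zeta$.

**Rounding.** For every pair $p$ of cameras, form a candidate as follows. Draw values for $p$ from their joint distribution. Then draw each other vertex independently from its distribution conditional on those values. Return the candidate with the least $\Psi$.

For the analysis, fix the cover just found and a camera $i_0$, and let $p$ be its home pair. The frame $g_{i_0}$ depends only on the values at $p$. The triangle inequality for three frames involves at most nine vertices. Applying it along a path from $i_0$ to $v$, and then Cauchy–Schwarz, gives

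$$\tilde{\mathbb E}\,\nu(g_{i_0}^{-1}g_v)\le\sum_e\tilde{\mathbb E}\,\nu(h_e)\le CN\sqrt\zeta .$$

Let $d_v$ be the infimum of $\nu(k)$ over all $k\in G$ with $\mathcal Y_v\simeq g_{i_0}k\cdot\mathcal X_v$. It is at most $\nu(g_{i_0}^{-1}g_v)$, and it depends only on the values at $p$ and $v$. Its expectation under the rounding therefore equals $\tilde{\mathbb E}d_v$.

By Markov's inequality, $\sum_vd_v\le CN^2\sqrt\zeta$ with probability at least $1/2$. In that event $P_i'\mathbf X_j'\simeq P_ik_i^{-1}k_j\mathbf X_j$, with every $k_v=I+O(N^2\sqrt\zeta)$. Take $\zeta=c\,\epsilon^4/N^6$. This candidate then has no outliers, and

$$\Psi\le\Phi(\mathcal X)+CN^3\sqrt\zeta\le\Phi(\mathcal X)+\epsilon^2/2 .$$

The returned candidate is at least as good, so (13) gives $\|\Delta\|\le\epsilon$. If $\epsilon<1/2$, all its observations are valid. This proves the next theorem.

**Theorem 3** *Fix $\delta$ and one of the three models, and let $K$ be as in Theorem 2. There is a randomized algorithm, running in time polynomial in the input size and $1/\epsilon$, with the following property. If the instance has a $\delta$-regular, $K$-stable reconstruction $\mathcal X$ and $0<\epsilon<1/2$, then with probability at least $1/2$ it returns a reconstruction $\mathcal Y$ with*

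$$\Phi(\mathcal Y)\le\Phi(\mathcal X)+\epsilon^2,\qquad\sum_e\|\mathbf x_e(\mathcal Y)-\mathbf x_e\|^2\le\epsilon^2 .\qquad\square$$

The exponent depends on $\delta$ and is large. In the projective model $\mathcal X$ is the global minimum, and in the Euclidean models it is optimal in the sense of Theorem 2(b).

## 6 Examples and Limits

**Well-connected networks.** Let $\lambda$ be the smallest non-zero eigenvalue of the normalized Laplacian of the visibility graph. Let $\bar\varphi$ be the degree-weighted mean of $\varphi$. For balanced $\rho$,

$$\Big|\sum_e\rho_e\varphi_i\psi_j\Big|=\Big|\sum_e\rho_e(\varphi_i-\bar\varphi)(\psi_j-\psi_i)\Big|\le\max_e|\rho_e|\sqrt{D(\varphi)D(\psi)/\lambda}.$$

So $\kappa(\rho^\alpha)\le Cr_{\max}/\sqrt\lambda$. Applying Theorem 1(a) to both $\Phi$ and $\Phi_K$ gives the following.

**Corollary 1** *In all three models, a $\delta$-regular stationary point with $r_{\max}\le c\sqrt\lambda$ is $K$-stable and is the unique global minimum.* □

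For an example, take any connected graph of bounded degree on three or more cameras. Choose poses from a fixed finite generic list, all facing eight fixed generic points, so that cameras within distance two have different poses. Let each path of length two see its own copy of these points. This network and its small perturbations are regular, with $\delta$ independent of the number of cameras. If the camera graph is an expander, so is the visibility graph. Residuals of constant size are then accepted on arbitrarily large networks.

**A closed loop.** Work in a Euclidean model. Fix three cameras with $R=I$ and distinct centres, and eight generic points in front of them. Let $n\ge6$ be a multiple of 3. For $l\in\mathbb Z_n$, camera $l$ has pose $l\bmod3$, and group $l$ is a copy of the eight points seen by cameras $l-1$, $l$ and $l+1$. This reconstruction is $\delta$-regular with $\delta$ independent of $n$, and $\lambda$ is of order $n^{-2}$.

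The residuals of one group exert a *wrench* on each of its vertices. This is the functional $Z\mapsto\sum\rho_e^Z$, summed over the group's edges at that vertex. A wrench on camera $l$ vanishes on the line $\mathfrak s_l\subset\mathfrak g$ of dilations about its centre.

Any three such camera wrenches with sum zero can be produced, with zero wrench on the points. To see this, apply Lemma 1 to a single group. A motion with $\Delta=O(t^2)$ has all transitions $I+O(t^2)$, so the kernel of the group's Jacobian consists of the motions by $\mathfrak g$. The range of the transposed Jacobian is the annihilator of that kernel, which gives the claim.

Fix a functional $\omega$ on $\mathfrak g$. Since $\mathfrak s_l\cap\mathfrak s_{l+1}=0$, we can write $\omega=a_l+b_l$, where $a_l$ vanishes on $\mathfrak s_l$ and $b_l$ on $\mathfrak s_{l+1}$. Make these choices with period 3. Choose residuals of size $O(\epsilon)$ so that group $l$ exerts the wrenches

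$$-\epsilon a_{l-1},\qquad\epsilon(a_l-b_{l-1}),\qquad\epsilon b_l$$

on cameras $l-1$, $l$ and $l+1$, and none on its points. The wrenches on each camera cancel, so $\mathcal X$ is stationary. Let $o_e\in\{1,0,-1\}$ be the group index of $e$ minus its camera index. Then

$$\sum_eo_e\rho_e^Z=-\epsilon\sum_l(a_{l-1}+b_l)(Z)=-n\epsilon\,\omega(Z). \tag{14}$$

First take $\omega(Z)=1$ for a coordinate translation $Z$. At the vertices of index $l$, put $\varphi=\cos(2\pi l/n)$ and $\psi=\sin(2\pi l/n)$. Then $\varphi_i\psi_j-\psi_i\varphi_j=o_e\sin(2\pi/n)$ and $D(\varphi)+D(\psi)\le C/n$. By (14), $\kappa(\rho^Z)\ge c\,\epsilon n$. Lemma 3 with $K=1$ shows that $\mathcal X$ is not a local minimum when $\epsilon=C/n$ and $n$ is large. So the threshold in Corollary 1 has the right order on this family.

Now take $\omega=z_0$, and let $Z$ be a basis element other than $Z_0$. Then $b_l(Z)=-a_l(Z)$. Pick a point $j_l$ in each group. Let $\beta_l$ equal $\epsilon a_l(Z)$ on the edge $(l,j_l)$, its negative on $(l+1,j_l)$, and zero elsewhere. The functions

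$$\rho^Z|_{\text{group }l}-\beta_l+\beta_{l-1}$$

are balanced and sum to $\rho^Z$. Each has size $O(\epsilon)$ and is supported on two adjacent groups. Each therefore satisfies (6) on that bounded connected subgraph with $\kappa=C\epsilon$. Summing gives $\kappa(\rho^Z)\le C\epsilon$, uniformly in $n$.

Given any $K\ge1$, take $\epsilon=c/K$. Theorem 1(b), applied to $\Phi_K$, shows that $\mathcal X$ is a local minimum of $\Phi_K$. It is thus $K$-stable.

To construct a better solution, move the vertices of index $l=0,\dots,n-1$ by $\exp(\gamma lZ_0)$. Outside groups $0$ and $n-1$ the transitions are $\exp(\gamma o_eZ_0)$. Send the points of those two groups far along the common viewing direction, where their cost is bounded. By (14), for small $\gamma>0$ the cost changes by at most

$$C+Cn\gamma^2-2n\epsilon\gamma .$$

For $\gamma=\epsilon/C$ and large $n$, this is negative. The competitor lets the scale drift along the loop and breaks the loop in one place.

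**Theorem 4** *In each Euclidean model there is a $\delta$ such that, for every $K\ge1$, some $\delta$-regular, $K$-stable reconstruction is not a global minimum.* □

**Extended scenes.** Condition (R1) makes $K$ depend on the extent of the scene relative to its depths. In the Euclidean models, the spectral test has a version without this dependence. Scale the camera centres and points of $\mathcal X$ to lie in the unit ball. Call $\mathcal X$ *locally $\delta$-regular* if (R2) holds, with (R1) and the singular value conditions required only on each $B_e$ separately, in coordinates $T_e^{-1}\cdot\mathcal X$ for some $T_e\in G$.

The Euclidean frames of Appendix A do not depend on coordinates when the baselines are non-zero. So (4) holds for $\tilde h_e=T_e^{-1}h_eT_e$. The scale of $T_e$ is at most $2/\delta$, and its translation is bounded. Hence $\|T_eZT_e^{-1}\|\le C\|Z\|$ on $\mathfrak g$, and $\nu(h_e)\le C\nu(\tilde h_e)$.

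Expanding $\Delta_e$ in the local coordinates now gives (8) with right side $C(r_{\max}+\max_\alpha|\rho_e^\alpha|)\,\nu(\tilde h_e)^2$. Inequality (9) is unchanged, and (10) follows as before.

**Theorem 5** *In the Euclidean models, a locally $\delta$-regular stationary point is the unique global minimum if $r_{\max}$, all $|\rho_e^\alpha|$ and all $\kappa(\rho^\alpha)$ are at most $c(\delta)$.* □

The extent still affects the outcome, but only through the computed stresses.

## Appendix A: Rigidity of Chains of Triplets

We prove Lemma 1. The data of a triplet of $\mathcal X$, and of a point triangulated by one of its pairs, range over a compact set determined by $\delta$. On this set the two centres of a pair are distinct, and triangulated points are off the baseline. The eight points span $\mathbb R^4$, since coplanar points give an eight-point matrix of rank at most 6. By compactness, these properties hold with uniform margins.

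**Lemma 4** *Let $p=ab$ be a pair. There is a $g_p\in G$, depending only on the cameras $P_a'$ and $P_b'$ of $\mathcal Y$, with the following property. Suppose that in $\mathcal Y$ the eight points of some triplet containing $p$ lie in front of both cameras, with images within $\eta\le c$ of their images in $\mathcal X$. Then*

$$P_a'g_p\simeq P_a,\qquad P_b'g_p\simeq P_b+O(\eta).$$

*Moreover, $g_p^{-1}\mathbf X_j'\simeq\mathbf X_j+O(\eta)$ for every point $j$ that is triangulated by $p$ and satisfies the same depth and image conditions.*

*Proof* The perturbed eight-point matrix has rank 8. The primed centres are therefore distinct, since otherwise the two images would be related by a homography and the rank would be at most 6. The primed fundamental matrix $F'$ spans the kernel. Normalize $F$ and $F'$ to unit norm, and choose the sign of $F'$ nearest to $F$. Then $F'=F+O(\eta)$.

*Projective cameras.* Let $\mathbf u$ be a unit left null vector of $F$. Since $FP_a$ is proportional to $[\mathbf u]_\times P_b$, we can write

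$$P_b=\beta[\mathbf u]_\times FP_a+\mathbf u\mathbf v^\top$$

with $\beta$ and $\mathbf v$ bounded. Let $\mathbf u'$ be the unit left null vector of $F'$ nearest to $\mathbf u$, and put

$$\tilde P_b=\beta[\mathbf u']_\times F'P_a+\mathbf u'\mathbf v^\top=P_b+O(\eta).$$

The matrix $\tilde P_b^\top F'P_a$ is skew-symmetric, so $(P_a,\tilde P_b)$ has fundamental matrix $F'$. Two camera pairs with the same fundamental matrix are projectively equivalent [13, Section 9.5]. Hence there is $g_p\in G$ with $P_a'g_p\simeq P_a$ and $P_b'g_p\simeq\pm\tilde P_b$. The construction uses only the two primed cameras. For cameras where it fails, set $g_p=I$.

*Euclidean cameras.* Let $g_p$ be the similarity that carries $P_a$ to $P_a'$ and whose scale is the ratio of the baselines, or 1 if the primed baseline is zero. It remains to compare the relative poses $(R,\mathbf t)$ and $(R',\mathbf t')$, where the translations are unit vectors.

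The map $(R,\mathbf t)\mapsto\pm[\mathbf t]_\times R$ is an immersion of the compact manifold $SO(3)\times S^2$. Indeed, if $[\dot{\mathbf t}]_\times+[\mathbf t]_\times[\mathbf w]_\times=0$, the symmetric part gives $\mathbf w=0$, and then $\dot{\mathbf t}=0$. Its fibres are the four poses $(R,\pm\mathbf t)$ and $(R_{\mathbf t}R,\pm\mathbf t)$, where $R_{\mathbf t}$ is the half-turn about $\mathbf t$ [13, Section 9.6]. It therefore induces an embedding of the fourfold quotient, and $(R',\mathbf t')$ is within $O(\eta)$ of one of these poses.

Take one of the eight points, and put $\mathbf y=R\tilde{\mathbf x}_{aj}$ and $\mathbf z=\tilde{\mathbf x}_{bj}$. We have $d_b\mathbf z=d_a\mathbf y+\mathbf t$ with $d_a,d_b>0$, and the point is off the baseline. So both

$$(\mathbf t\times\mathbf z)\cdot(\mathbf t\times\mathbf y)\qquad\text{and}\qquad(\mathbf z\times\mathbf y)\cdot(\mathbf t\times\mathbf y)$$

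are at least $c$. Their primed versions are non-negative, since the primed depths are positive. The half-turn negates the first quantity, for either sign of $\mathbf t$, and reversing $\mathbf t$ negates the second. For small $\eta$ this excludes three of the four poses. Hence $P_b'g_p\simeq\tilde P_b$ for some $\tilde P_b=P_b+O(\eta)$.

*Points.* In both cases $g_p^{-1}\mathbf X_j'$ is annihilated by $[\tilde{\mathbf x}_{aj}']_\times P_a$ and $[\tilde{\mathbf x}_{bj}']_\times\tilde P_b$. Their stack is within $O(\eta)$ of a matrix with null vector $\mathbf X_j$ and third singular value at least $\delta$. So $g_p^{-1}\mathbf X_j'\simeq\pm(\mathbf X_j+O(\eta))$. Positive depth in camera $a$ makes this sign positive. Positive depth in camera $b$ then fixes the sign left open in the projective case. □

**Proof of Lemma 1.** Let $p$ be the home pair of $v$. Put $g_v=g_pk_v$, where $k_v\in G$ carries $\mathcal X_v$ to $g_p^{-1}\cdot\mathcal Y_v$. In the Euclidean models, take a rigid motion for a camera and a translation for a point. In the projective model, take a choice nearest to $I$. These frames have the stated dependence and scale.

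If $g_p^{-1}\cdot\mathcal Y_v\simeq\mathcal X_v+O(\eta)$, then $k_v=I+O(\eta)$. This is clear in the Euclidean models. In the projective model it follows by normalizing determinants in

$$P+Q=P(I+P^+Q),\qquad\mathbf X+\mathbf d=(I+\mathbf d\mathbf X^\top/\|\mathbf X\|^2)\mathbf X,$$

where $P^+$ is the pseudo-inverse.

Now let $\eta^2=\sum_{e'\in B_e}\|\Delta_{e'}\|^2$. Since $\nu\le1$, we may assume that $\eta\le c$. All observations in $B_e$ are then valid, so Lemma 4 applies to every pair of the chain. In particular $k_i$ and $k_j$ are $I+O(\eta)$.

Consider a triplet linking pairs $p$ and $p'$ with common camera $b$, and let $h=g_p^{-1}g_{p'}$. By Lemma 4 there are positive $s$ and $s_m$ such that

$$(P_b+O(\eta))\,h=s\,(P_b+O(\eta)),\qquad h\,(\mathbf X_m+O(\eta))=s_m(\mathbf X_m+O(\eta))$$

for each of its eight points $m$. Compute the third coordinate of $(P_b+O(\eta))\,h\,(\mathbf X_m+O(\eta))$ in both ways. The depth is at least $\delta$, so $s_m=s(1+O(\eta))$.

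The eight points span $\mathbb R^4$ with a uniform margin, so $h/s=I+O(\eta)$. The condition $|\det h|=1$, or $h_{44}=1$ in the Euclidean models, gives $s=1+O(\eta)$. Thus $h=I+O(\eta)$.

Finally, $h_e$ is the product of $k_i^{-1}$, at most $1/\delta$ such matrices, and $k_j$. This proves (4). □

## 7 Conclusion

For regular projective reconstructions with small residuals, local optimality with a constant safety factor implies global optimality. This holds for any size and loop structure, and such a solution can be approximated in polynomial time. For calibrated cameras the only further obstruction is scale drift, which one additional eigenvalue test can exclude.

The results do not cover vanishing baselines or near-critical configurations, and the constant of the Hessian test depends on the depth range of the scene. We have not computed $K(\delta)$ or run experiments, and the value given by these proofs is likely to be pessimistic. The main step towards a practical test is to compute the constants in (4) and (8) for the reconstruction at hand.
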